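# Quickest change detection by a UAV with an unknown, drifting baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) patrols finitely many locations and must detect a change at one of them. We require its false alarm and energy constraints to hold for every pre-change process whose readings do not depend on where the UAV is. This process may drift, have arbitrary memory and react to flights. The UAV may randomize and may turn back in mid-flight. After the change, readings are independent, with law $g$ at the changed location and $f$ elsewhere, where $f\ne g$ are mutually absolutely continuous. We prove that the least worst-case average detection delay at average run length $r$ is $\log r/C_\tau(f,g)+O(1)$, where $\tau$ is the travel time from the changed location to its nearest neighbor. The *patrol capacity* $C_\tau$ is a maximum over three real parameters, attained by a randomized switching rule built on a log-likelihood ratio clipped on both sides. A second algorithm attains the leading term without knowing $f$ or $g$. Since $C_\tau\le\log 2/(\tau+1)$, travel time multiplies $\log r$. Every deterministic patrol has delay at least $r$. We evaluate $C_\tau$ asymptotically for long flights, assuming finite divergences, and in closed form in the limit of weak Gaussian signals.

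## I. Introduction

A sensor carried by a UAV rarely has a stable baseline. Its gain and offset change with temperature and vibration, and weather affects all the sites that it visits. The theory of quickest change detection (QCD), in contrast, mostly starts from a known pre-change law. For one stream, Page's CUSUM [2] is optimal under Lorden's criterion [3], [4]. For several streams sampled one at a time, round-robin versions of CUSUM are asymptotically optimal [5], [6]. Switching costs [7], randomized vehicle routing [8] and unknown post-change parameters [9] have also been studied; see the survey [10]. Work on uncertain pre-change laws typically confines them to a parametric family [11] or to a class with a least favorable member [12].

Abbas, Kumar and Chattopadhyay [1] formulated QCD for a UAV that monitors two locations under travel time and energy constraints. Their LS-CD algorithm runs a CUSUM at the current location and leaves after a fixed number of returns to zero. In their delay bound, travel time enters only through an additive term. They list more locations, unknown pre- and post-change distributions, and observations correlated across locations as open directions.

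We treat these directions together by letting all locations share one completely unknown background process. A fixed sensor is then useless, since whatever it sees could be background. A moving sensor can test whether its readings depend on its own randomized position. Motion is now the only source of evidence, and the question is how fast a UAV can produce such evidence when it is blind in flight.

Our contributions, for the model of Section III, are as follows.

1. We identify this rate, the patrol capacity $C_\tau(f,g)$, together with an optimal switching rule and a least favorable background (Theorem 1).
2. We prove that no policy has delay below $\log r/C_\tau-O(1)$ (Theorem 2). Given $f$ and $g$, one algorithm attains $\log r/C_\tau+O(1)$ at every location simultaneously, under any energy budget above the cost of hovering (Theorem 3). No moment conditions are needed.
3. We give an algorithm that knows neither $f$ nor $g$ and attains $(1+o(1))\log r/C_\tau(f,g)$ for every pair. It also tolerates slow drift within a compact set of pairs after the change (Theorem 4).
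4. We evaluate $C_\tau$ for long flights and for weak Gaussian signals (Theorem 5).

Several ingredients are known. Switching against a reference to cancel drift goes back to Dicke [13]. Randomization tests of a sharp null are standard in switchback experiments [14], [15], and arms with unknown but constant laws are compared in odd-arm identification [16]. The closest result is that of Grünwald, Henzi and Lardy [17]: when a label is drawn afresh from a known law for each observation, the optimal growth rate of evidence is a mutual information. Our one-step score is their e-statistic. Directed information plays the same role in tests of causal influence [18]. These results take the law of the labels as given. Here that law must be optimized, and redrawing the label costs $\tau$ observations. To our knowledge, neither the optimal rate nor the optimal delay was known in this setting.

Section II recalls the tools we use. Section III gives the model and the algorithm, and Section IV states the results. Section V gives numerical values and Section VI concludes. The proofs are in the appendices.

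## II. Background

In classical QCD, independent observations switch from a known law $f$ to a known law $g$. If the average run length to false alarm (ARL) must be at least $r$, the least worst-case average detection delay (WADD) is asymptotic to $\log r/D(g\|f)$ [3]. Here $D$ is the Kullback–Leibler divergence and logarithms are natural.

The false alarm guarantee of CUSUM does not require likelihood ratios. The following fact underlies the e-detectors of Shin, Ramdas and Rinaldo [19].

**Lemma 1.** *Let $E_1,E_2,\dots\ge0$ each have conditional mean at most one given the past. Let $W_0=0$ and $W_j=(W_{j-1}+\log E_j)^+$. For $\gamma>0$, the first $j$ with $W_j\ge\gamma$ has mean at least $e^\gamma$.*

*Proof.* See Appendix A.

We also use Lorden's overshoot inequality [20]. If a random walk has i.i.d. steps $S$ with $\mathbb ES>0$, its mean excess on first exceeding any nonnegative level is at most $\mathbb E(S^+)^2/\mathbb ES$.

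## III. System Model

There are $K\ge2$ locations with integer travel times $\tau_{lk}=\tau_{kl}\ge1$. Put $\tau_l=\min_{k\ne l}\tau_{lk}$, and let $l'$ be a location attaining the minimum.

In each slot the UAV either hovers at a location and takes one reading in $\mathbb R^s$, or flies and reads nothing. A flight from $l$ to $k\neq l$ takes at least $\tau_{lk}$ slots. A flight may also return to its origin; we call this a *feint*. Every flight lasts at most $\bar\tau$ slots, for a fixed $\bar\tau\ge\max\tau_{lk}$, and is followed by at least one reading.

The *record* $O_t$ is the reading in slot $t$, or a blank if the UAV is flying. A policy chooses the action in slot $t$ from $O_1,\dots,O_{t-1}$ and independent uniform variables $U_1,\dots,U_t$. It raises an alarm at a stopping time $T\ge1$ of
$$\mathcal F_t=\sigma(O_1,\dots,O_t,U_1,\dots,U_{t+1}).$$
For the analysis, the patrol continues after $T$.

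**False alarms.** A *background* $Q$ is any sequence of probability kernels $Q_t(\cdot\mid O_1,\dots,O_{t-1})$. Under $\mathbb P_Q$, a reading in slot $t$ has this conditional law given $\mathcal F_{t-1}$, wherever it is taken. We define
$$\mathrm{ARL}=\inf_Q\mathbb E_QT .$$
Backgrounds include all *exogenous* ones, in which the reading in slot $t$ is the $t$-th term of an arbitrary random sequence independent of the policy's coins. They also include sensors whose state is disturbed by each flight. Some structure shared between locations is necessary: if each location had its own arbitrary background, a change would itself be a background.

**Delay.** A pair $(f,g)$ of laws is *admissible* if they are distinct and mutually absolutely continuous. All pairs below are admissible. Under $\mathbb P_\nu^l$, a reading has conditional law $g$ if it is taken at $l$ in a slot $t\ge\nu$, and $f$ otherwise. We use Lorden's criterion with the full history:
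$$\mathrm{WADD}_l=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E^l_\nu\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
Our upper bounds hold for every history before $\nu$. They therefore remain true if an arbitrary background precedes the change.

**Energy.** As in [1], hovering costs $E_s$ per slot and flying costs $E_m$. The budget satisfies $E_s<\bar E<E_m$. With $\eta=(\bar E-E_s)/(E_m-E_s)$, an average consumption of at most $\bar E$ means
$$\mathbb E_Q[\text{number of flight slots up to }T\wedge n]\le\eta\,\mathbb E_Q[T\wedge n]\quad\text{for all }Q,n. \tag{1}$$
For $r>1$, the problem is
$$\text{minimize }\max_l\mathrm{WADD}_l\quad\text{subject to }\mathrm{ARL}\ge r\text{ and (1)}. \tag{RP}$$

### A. The Band Test

Write $g_0=f$, $g_1=g$, $Z=\log(g/f)$, and
$$p_1(z)=\frac{e^z}{1+e^z},\qquad p_0(z)=1-p_1(z),\qquad q_z=p_0(z)f+p_1(z)g .$$
A band test has real parameters $a\le z_0\le b$ and a measurable real function $\zeta$. Unless stated otherwise, $\zeta=Z$. Let $[u]=\min\{b,\max\{a,u\}\}$. One *round* with target $k$ starts from $k$ or $k'$ and proceeds as follows.

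1. Draw a label $X\in\{0,1\}$ with $\mathbb P(X=x)=p_x(z_0)$. Fly for exactly $\tau_k$ slots, arriving at $k$ if $X=1$ and at $k'$ if $X=0$.
2. After the $n$-th reading $Y_n$, set $u_n=z_{n-1}+\zeta(Y_n)$ and $z_n=[u_n]$.
3. Using a fresh coin, stay for another reading with probability $e^{-(u_n-b)^+}$ if $X=1$, and $e^{-(a-u_n)^+}$ if $X=0$. Otherwise the round ends.

Let $N$ be the number of readings. The *score* of the round is
$$S=\sum_{n=1}^N\log\frac{p_X(u_n)}{p_X(z_{n-1})}. \tag{2}$$
For $\zeta=Z$, the $n$-th term equals $\log(g_X/q_{z_{n-1}})(Y_n)$. Call a round *matched* if, given $X$, its readings are i.i.d. with law $g_X$. The **patrol capacity** is
$$C_\tau(f,g)=\sup_{a\le z_0\le b}\ \frac{\mathbb ES}{\tau+\mathbb EN}, \tag{3}$$
where the expectations are for a matched round with $\zeta=Z$.

*Remark 1.* In a matched round, $z_n$ is the log-odds of $X=1$ for an observer who sees the record and knows that the UAV has stayed. Once this observer is sure of $X$, further readings give no evidence. The UAV leaves just often enough to keep the observer uncertain. At the reference $k'$, it leaves after repeated hits of the floor $a$, much as LS-CD does. At the target it leaves when the readings point *too strongly* to a change.

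### B. The Randomized Switching Algorithm: RLS-CD

For each target $k$, use the maximizer of (3) for $\tau=\tau_k$ provided by Theorem 1 below. For a band $[a,b]$, put
$$\rho=\max_{x\in\{0,1\},\ z\in[a,b]}\int\sqrt{g_xq_z}\ \in(0,1). \tag{4}$$
Let $\bar\rho$ be the largest such value over the targets, and let $\kappa=-\log\bar\rho$.

*Location switching rule.* The UAV performs *runs* with targets $1,\dots,K,1,\dots$ in cyclic order. A run begins with
$$t_{\rm rest}=\big\lceil\bar\tau\big(1+(1-\bar\rho)^{-2}\big)/\eta\big\rceil$$
slots of hovering. The UAV then *repositions*: it flies to the target in $\bar\tau$ slots and takes one reading. All these readings are ignored. It then performs batches $i=1,2,\dots$, where batch $i$ consists of $i$ rounds. Batch $i$ *passes* if its total score is at least $\kappa i$. The run ends after the first batch that does not pass. Resting when evidence is weak is borrowed from data-efficient QCD [21].

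*Change detection rule.* One statistic $W$, initially zero, is shared by all targets. Within batch $i$, let $\Sigma_j$ be the total score of its first $j$ rounds, and put $M_j=(1-2^{-i})e^{\Sigma_j}+2^{-i}$, so that $M_0=1$. After round $j$, update
$$W\leftarrow\big(W+\log(M_j/M_{j-1})\big)^+ .$$
Raise the alarm when $W\ge\gamma=\log r$.

## IV. Performance Analysis

### A. Band Test Analysis

The score is valid evidence under every background, even though the departure rule depends on the label.

**Lemma 2.** *(i) For every $\zeta$, every triple and every background, $\mathbb E_Q[e^S;N<\infty]\le1$, conditionally on everything that precedes the draw of $X$. The same holds if the round is cut off after a fixed number of readings.*

*(ii) In a matched round, let $z'_{n-1}$ be any real function of $Y_1,\dots,Y_{n-1}$, and let $S'=\sum_{n\le N}\log(g_X/q_{z'_{n-1}})(Y_n)$. Then $\mathbb Ee^{S-S'}\le1$. In particular, $\mathbb ES\le\mathbb ES'$ when both are integrable.*

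**Lemma 3.** *Fix a triple and let $\zeta=Z$.*

*(i) If the readings are i.i.d. $f$ or i.i.d. $g$, the remaining number of readings has a geometric tail, uniformly in the label and the current state.*

*(ii) In a matched round, $\mathbb ES^2<\infty$ and $\mathbb Ee^{-S/2}\le\rho$.*

*(iii) If the readings are i.i.d. $g_{1-X}$, then $\mathbb Ee^S\le1$.*

*Proofs.* See Appendix A.

Let $C_0$ be the Shannon capacity of the binary-input channel with output laws $f$ and $g$. The next theorem is the central structural result.

**Theorem 1.** *For every admissible pair and every $\tau\ge1$, the supremum in (3) is attained by a triple $a<z_0<b$ with the following property. There are continuous functions $\psi_0,\psi_1:[a,b]\to[0,\infty)$ such that*
$$\psi_x(z)=D(g_x\|q_z)-C_\tau+\mathbb E_{g_x}\psi_x([z+Z]),\qquad x=0,1, \tag{5}$$
$$\psi_0(z_0)=\psi_1(z_0)=\tau C_\tau,\qquad\psi_0(a)=\psi_1(b)=0. \tag{6}$$
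*Moreover,*
$$\frac{C_0}{\tau+1}\le C_\tau\le\min\Big\{C_0,\frac{\log2}{\tau+1}\Big\}. \tag{7}$$

*Proof.* See Appendix B.

Equations (5) and (6) describe a saddle point. Consider the background that draws each reading from $q_z$, updates $z$ by the clipped recursion, and resets $z$ to $z_0$ after each flight of at least $\tau$ slots. Against it, no policy gains log-likelihood faster than $C_\tau$ per slot.

### B. ARL and WADD Analysis

The lower bound covers all policies, including those that know $l$, $f$ and $g$ and ignore the energy constraint.

**Theorem 2.** *Fix $l$ and an admissible pair. Take $\psi_0,\psi_1$ and $\rho$ from Theorem 1 and (4) with $\tau=\tau_l$, and let $\Psi=\max_{x,z}\psi_x(z)$. Every policy with $\mathrm{ARL}\ge r$ satisfies*
$$\mathrm{WADD}_l\ \ge\ \frac1{C_{\tau_l}(f,g)}\Big(\log r-\Psi-2\log\frac{2(\bar\tau+1)}{1-\rho}\Big).$$

*Proof.* See Appendix C.

**Theorem 3.** *RLS-CD, designed for the admissible pair $(f,g)$, satisfies $\mathrm{ARL}\ge r$ and (1). There is a constant $A$, depending only on $f,g,\eta,K$ and the flight times, such that for all $r>1$ and all $l$,*
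$$\mathrm{WADD}_l\le\frac{\log r}{C_{\tau_l}(f,g)}+A .$$

*Proof.* See Appendix D.

**Corollary 1.** *As $r\to\infty$ with all other parameters fixed, the value of (RP) is*
$$\frac{\log r}{\min_lC_{\tau_l}(f,g)}+O(1).$$

Thus the leading term depends on the map only through nearest-neighbor travel times, and it does not depend on the energy budget.

The next result shows that randomization is necessary. It also shows that the multiplicative cost of travel is not caused by letting the background react to flights.

**Proposition 1.** *(i) Suppose that the location of each reading is a function of the preceding record. Then $\mathrm{WADD}_l\ge\mathrm{ARL}$. This applies to every deterministic policy, including LS-CD, and to every two-location policy with a fixed start and no feints.*

*(ii) Suppose that $\mathbb E_QT\ge r$ is required only for exogenous backgrounds. Then $\mathrm{WADD}_l\ge(1-o(1))(\tau_l+1)\log_2r$ as $r\to\infty$.*

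*Proof.* See Appendix G.

### C. Unknown Pre- and Post-Change Distributions

RLS-CD uses $f$ and $g$ only for speed, since Lemma 2(i) holds for every $\zeta$. The UAV can therefore learn which band test to use.

An *experiment* consists of a target, a rational triple $a<z_0<b$, a cutoff $m$ on the number of readings, and a function $\zeta$ that is a rational linear combination of indicators of rational boxes. Enumerate the experiments as $e_1,e_2,\dots$. Let $B_j$ bound both the duration and the absolute score of a round of $e_j$.

Put $\gamma=\log r$ and $n=\lceil\log(e+\gamma)\rceil$. Let $J$ be the largest integer with $\max\{J,B_1,\dots,B_J\}\le n^{1/10}$, or $J=1$ if there is none. The *universal algorithm* starts with $W=0$ and repeats the following *epoch*.

1. For each $j\le J$, reposition and perform $n$ rounds of $e_j$. Select the experiment with the largest ratio of total score to total duration.
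2. Reposition and perform $n^2$ rounds of the selected experiment. Let $\Xi$ be their total score.
3. Set $W\leftarrow(W+\Xi)^+$, and raise the alarm if $W\ge\gamma$.

Let $\ell$ be the largest possible length of an epoch. The UAV hovers for $\lceil2\ell/\eta\rceil$ slots at the start and after every epoch with $\Xi<\log2$.

**Theorem 4.** *The universal algorithm satisfies $\mathrm{ARL}\ge r$ and (1). For every $l$ and every admissible pair,*
$$\lim_{r\to\infty}\frac{\mathrm{WADD}_l}{\log r}=\frac1{C_{\tau_l}(f,g)} .$$
*More generally, fix $\alpha>0$ and a set $\mathcal K$ of admissible pairs that is compact in total variation. Suppose that in slot $t\ge\nu$ the reading has conditional law $g_t$ at $l$ and $f_t$ elsewhere. Here $(f_t,g_t)\in\mathcal K$ is a deterministic sequence whose components move by at most $(\log r)^{-\alpha}$ per slot in total variation. Uniformly over such sequences, the worst-case delay is at most*
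$$(1+o(1))\frac{\log r}{\inf_{\mathcal K}C_{\tau_l}} .$$

*Proof.* See Appendix E.

Constant sequences are allowed, so by Theorem 2 the last bound is first-order minimax.

### D. Evaluation of the Patrol Capacity

**Theorem 5.** *(i) If $D(f\|g)$ and $D(g\|f)$ are finite, then as $\tau\to\infty$,*
$$\frac{\log2}{C_\tau}=\tau+\Big(\frac1{2D(f\|g)}+\frac1{2D(g\|f)}+o(1)\Big)\log\tau .$$

*(ii) Let $f=\mathcal N(0,1)$, $g=\mathcal N(\theta,1)$ and $I=\theta^2/2$. If $\theta\to0$ and $\tau I\to\lambda\in(0,\infty)$, then*
$$\frac I{C_\tau}\to4\cosh^2(\beta/2),$$
*where $\beta$ is the unique positive solution of*
$$\lambda=4\cosh^2(\beta/2)\log\frac2{1+e^{-\beta}}-\beta-1+e^{-\beta}. \tag{8}$$
*The triple $(-\beta,0,\beta)$ attains this limit.*

*Proof.* See Appendix F.

*Remark 2.* With long flights, the UAV earns one bit of evidence per flight, however strong the signal is. By Theorem 5(i) and Proposition 1(ii), our leading term is within a factor $1+O(\log\tau_l/\tau_l)$ of optimal even against exogenous backgrounds only.

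## V. Numerical Results

The following values are computed from (8). The last column is the limiting ratio of the optimal leading term to the classical benchmark $\log r/I$.

| Travel time $\lambda=\tau I$ | Band half-width $\beta$ | Delay ratio |
|---|---|---|
| $\to0$ | $\to0$ | 4 |
| 0.039 | 0.5 | 4.26 |
| 0.300 | 1 | 5.09 |
| 2.53 | 2 | 9.52 |
| 10.3 | 3 | 22.1 |
| 33.2 | 4 | 56.6 |

For small $\beta$, (8) gives $\lambda\sim\beta^3/3$, so the ratio is $4+(1+o(1))(3\lambda)^{2/3}$. The cost of a short flight thus grows like the $2/3$ power of its length.

The example in [1] has $\theta=2$ and $\tau=3$. There the classical benchmark is $0.5\log r$, while (7) gives a leading term of at least $5.77\log r$ when the baseline is unknown.

## VI. Conclusion

When all locations share an arbitrary unknown background, the optimal delay of a patrolling UAV is $\log r/C_\tau+O(1)$. A randomized band test attains the patrol capacity, and the leading term can be reached without knowing either distribution. We have not optimized the additive constants, and we do not claim that they are uniform in the travel times. Two questions remain open: the exact leading constant for exogenous backgrounds at finite $\tau$, and the capacity when the locations have three or more distinct laws after the change.

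## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** Put $R_0=0$ and $R_j=(1+R_{j-1})E_j$. By induction, $e^{W_j}\le\max\{1,R_j\}$. Also, $R_j-j$ is a supermartingale. If the crossing index $J$ is almost surely finite, optional stopping at $J\wedge n$ and Fatou's lemma give $e^\gamma\le\mathbb ER_J\le\mathbb EJ$. Otherwise $\mathbb EJ=\infty$. ∎

**Lemma 2.** (i) The flight has the same length for both labels, and the background sees only the record. We can therefore generate the sequence $Y_1,Y_2,\dots$ that would be read if the UAV never left, independently of $X$ and the departure coins. Fix this sequence, which fixes all $u_n$ and $z_n$.

Let $S_n$ be the $n$-th partial sum in (2), and put
$$w_x(n)=\mathbb E[e^{S_n};X=x,\ N>n],\qquad v_n=w_0(n)+w_1(n).$$
We claim that $w_x(n)=v_np_x(z_n)$. This holds for $n=0$, with $v_0=1$. If it holds for $n-1$, then
$$\mathbb E[e^{S_n};X=x,\ N\ge n]=v_{n-1}p_x(u_n).$$
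These two masses have sum $v_{n-1}$ and ratio $e^{u_n}$. The departure step multiplies the mass of $x=1$ by $e^{-(u_n-b)^+}$ and that of $x=0$ by $e^{-(a-u_n)^+}$. The ratio becomes $e^{z_n}$, which proves the claim.

It follows that $\mathbb E[e^S;N=n]=v_{n-1}-v_n$. These terms sum to at most one. A cutoff at $m$ replaces the $m$-th term by $v_{m-1}$ and makes the sum exactly one.

(ii) Let $Q'$ be the background that draws $Y_n$ from $q_{z'_{n-1}}$. On $\{N=n\}$, its likelihood ratio with respect to the matched law is $e^{-S'}$. Hence $\mathbb Ee^{S-S'}=\mathbb E_{Q'}[e^S;N<\infty]\le1$. Jensen's inequality gives the last assertion. ∎

**Lemma 3.** (i) For some $\varepsilon>0$, both $\{Z\ge\varepsilon\}$ and $\{Z\le-\varepsilon\}$ have positive probability under both laws. From any state, a streak of $\lceil(b-a)/\varepsilon\rceil+1$ readings of the appropriate kind causes departure with probability at least $1-e^{-\varepsilon}$.

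(ii) By (4), $\rho^{-n}e^{-S_n/2}$ is a supermartingale. Since $N\ge1$, this gives $\mathbb Ee^{-S/2}\le\rho$, so $S$ has an exponential lower tail. Each term of (2) is at most $-\log\min\{p_1(a),p_0(b)\}$, so (i) controls the upper tail.

(iii) The ratio $g_x/q_z$ is a concave function of $g_x/g_{1-x}$ and equals one when the latter does. Jensen's inequality gives $\mathbb E_{g_{1-x}}[g_x/q_z]\le1$. Thus $e^{S_n}$ is a nonnegative supermartingale. ∎

## Appendix B: Proof of Theorem 1

We solve a control problem for the two label masses. Concavity and homogeneity produce a band, as they do in portfolio selection with transaction costs [22].

*Step 1: the value function.* For $w\in[0,\infty)^2$, let $|w|=w_0+w_1$ and
$$H(w)=-\sum_xw_x\log\frac{w_x}{|w|},\qquad\iota(w)=H(w)-\mathbb E_fH(w_0,w_1e^Z).$$
The function $H$ is concave, homogeneous of degree one, and nondecreasing in each coordinate. The function $\iota$ is $|w|$ times a mutual information, so
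$$\iota(w)=\min_q\sum_xw_xD(g_x\|q).$$
It is therefore concave and nonnegative, and $\max_{|w|=1}\iota=C_0>0$. The vector $(D(g_x\|q_z))_x$ is a supergradient at $(1,e^z)$. It is continuous in $z$, so it is the gradient.

Fix $c>0$, and write $tw=(t_0w_0,t_1w_1)$. Starting from $G_0=0$, define
$$h_n(w)=\iota(w)-c|w|+\mathbb E_fG_{n-1}(w_0,w_1e^Z),\qquad G_n(w)=\sup_{t\in[0,1]^2}h_n(tw).$$
Note that $G_n(w)=\sup_{0\le v\le w}h_n(v)$. By induction, these functions are concave and homogeneous in $w$, convex in $c$, and nondecreasing in $n$. Also $0\le G_n\le H$, and
$$\iota(w)-c|w|\le h_n(w)\le H(w)-c|w|. \tag{9}$$

We next show by induction that $h_n-H$ and $G_n-H$ are convex. This holds for $G_0$. The identity
$$(h_n-H)(w)=-c|w|+\mathbb E_f(G_{n-1}-H)(w_0,w_1e^Z)$$
passes convexity to $h_n-H$. To pass it to $G_n-H$, it suffices that $H(tw)-H(w)$ be convex in $w$ for each $t$. This is clear if $t_0t_1=0$. Otherwise, the second derivative of $w\mapsto H(tw)$ in direction $v$ is
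$$-\frac{(w_0v_1-w_1v_0)^2}{w_0w_1\,(w_0/t_1+w_1/t_0)},$$
which is smallest at $t=(1,1)$. This completes the induction.

The monotone limits $h$ and $G$ inherit these properties and satisfy
$$h(w)=\iota(w)-c|w|+\mathbb E_fG(w_0,w_1e^Z),\qquad G(w)=\sup_{0\le v\le w}h(v). \tag{10}$$
On the open quadrant, $h$ is concave and is also the sum of a smooth function and a convex function. Hence it is continuously differentiable there. By (9), it is continuous up to the axes, where it equals $-c|w|$.

*Step 2: choice of $c$ and the triple.* The function $m(c)=\max_{|w|=1}h(w)$ is finite and convex on $(0,\infty)$, hence continuous. By (9), $C_0-c\le m(c)\le\log2-c$. We can therefore fix
$$c\in\Big[\frac{C_0}{\tau+1},\frac{\log2}{\tau+1}\Big]\quad\text{with}\quad m(c)=c\tau .$$
A maximizer is interior, so it has the form $(p_0(z_0),p_1(z_0))$.

Define $\psi_x(z)=\partial_xh(1,e^z)$ for $z\in\mathbb R$. The first-order condition and Euler's identity give $\psi_0(z_0)=\psi_1(z_0)=c\tau$. By concavity and homogeneity, $\psi_1$ is nonincreasing and $\psi_0$ is nondecreasing. By (9), $h(1,s)\to-\infty$ as $s\to\infty$, so $\psi_1$ has a zero $b>z_0$. Likewise $\psi_0$ has a zero $a<z_0$. Both functions are nonnegative on $[a,b]$.

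*Step 3: the equations.* Let $z=\log(w_1/w_0)$. The first-order conditions for the concave maximization in (10) hold at

- $v=w$, if $a\le z\le b$;
- $v=(w_0,w_0e^b)$, if $z>b$;
- $v=(w_1e^{-a},w_1)$, if $z<a$.

In the last two cases, $G(w)$ equals $w_0\psi_0(b)$ and $w_1\psi_1(a)$, respectively. Thus $\partial_xG(w)=\psi_x([z])$ throughout the open quadrant. These derivatives are bounded, so we may differentiate under the expectation in (10). Since $\mathbb E_f[e^Z\,\cdot\,]=\mathbb E_g[\,\cdot\,]$, we obtain (5) with $c$ in place of $C_\tau$.

*Step 4: identification of $c$.* Run the clipped recursion for this triple on i.i.d. $g_x$ readings. For any integrable stopping time $N'$, possibly randomized, (5) and optional stopping give
$$\mathbb E\sum_{n\le N'}\log\frac{g_x}{q_{z_{n-1}}}(Y_n)=c(\tau+\mathbb EN')-\mathbb E\psi_x(z_{N'}). \tag{11}$$
The band test with this triple ends at $b$ if $x=1$ and at $a$ if $x=0$. The last term then vanishes, so the ratio in (3) equals $c$.

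For any other triple, apply Lemma 2(ii) with the present recursion as $z'$. By (11) and $\psi_x\ge0$, its ratio is at most $c$. Hence $c=C_\tau$.

Finally, apply Lemma 2(ii) with $z'$ fixed at the log-odds of the capacity-achieving input. There $D(g_x\|q_{z'})=C_0$ for both $x$. This gives $\mathbb ES\le C_0\mathbb EN$ and completes (7). ∎

## Appendix C: Proof of Theorem 2

Write $c=C_{\tau_l}$ and $d=\mathrm{WADD}_l$, and assume $d<\infty$. Let $Q$ be the background described after Theorem 1, started at $z_0$. We prove the bound with $\mathbb E_QT$ in place of $r$. Replacing $T$ by $T\wedge n$ does not increase $d$, so by monotone convergence we may assume that $T$ is bounded.

*Step 1: information per slot.* For a reading in slot $t$, let $z_t^-$ and $z_t^+$ be the states of $Q$ before and after it. Let $x_t=1$ if it is taken at $l$, and $x_t=0$ otherwise. Put $\xi_t=\log(g_{x_t}/q_{z_t^-})(O_t)$, and put $\xi_t=0$ in flight.

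Let $\tilde{\mathbb P}_\nu$ follow $Q$ before $\nu$ and the post-change model from $\nu$ on. On $\{T\ge\nu\}$, its density on $\mathcal F_T$ with respect to $\mathbb P_Q$ is
$$L_\nu=\exp\sum_{t=\nu}^T\xi_t .$$
Since $q_z\ll f$, the bound $d$ on the conditional delay also holds under $\tilde{\mathbb P}_\nu$.

By (5), the quantities $\xi_t-c+\psi_{x_t}(z_t^+)-\psi_{x_t}(z_t^-)$, for readings in slots $t\ge\nu$, are martingale differences under $\tilde{\mathbb P}_\nu$. For consecutive readings in slots $s<t$,
$$\psi_{x_t}(z_t^-)\le\psi_{x_s}(z_s^+)+c\,(t-s-1).$$
Indeed, if $t-s-1<\tau_l$, neither $x$ nor the state has changed. Otherwise the left side equals $c\tau_l$. Summing gives
$$\tilde{\mathbb E}_\nu[\log L_\nu\mid\mathcal F_{\nu-1}]\le cd+\Psi\quad\text{on }\{T\ge\nu\}. \tag{12}$$

*Step 2: averaging over the change time.* Define a probability law on pairs (change time, outcome) by
$$\bar{\mathbb E}[V_\nu]=\frac1{\mathbb E_QT}\sum_{\nu\ge1}\tilde{\mathbb E}_\nu[V_\nu;T\ge\nu].$$
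Its marginal on $\mathcal F_T$ has density $R/\mathbb E_QT$ with respect to $\mathbb P_Q$, where $R=\sum_{k\le T}L_k$. Nonnegativity of divergence gives $\bar{\mathbb E}\log R\ge\log\mathbb E_QT$. Also,
$$R\le L_\nu\Big(\sum_{k\le T}\sqrt{L_k/L_\nu}\Big)^2 .$$
By (12) and Jensen's inequality,
$$\log\mathbb E_QT\le cd+\Psi+2\log\bar{\mathbb E}\sum_{k\le T}\sqrt{L_k/L_\nu}. \tag{13}$$

*Step 3: the last term is bounded.* At a reading, the conditional mean of $e^{\xi_t/2}$ under $Q$ is at most $\rho$. So is the conditional mean of $e^{-\xi_t/2}$ after the change. Any $m$ consecutive slots contain at least $\lfloor m/(\bar\tau+1)\rfloor$ readings. Dividing by $\rho$ at each reading gives a supermartingale, so in either case the product over $m$ slots has conditional mean at most $\beta_m=\rho^{\lfloor m/(\bar\tau+1)\rfloor}$.

For $k\ge\nu$, this gives
$$\tilde{\mathbb E}_\nu\big[\sqrt{L_k/L_\nu};T\ge k\big]\le\beta_{k-\nu}\,\mathbb P_Q(T\ge\nu).$$
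For $k<\nu$, the ratio depends only on slots $k,\dots,\nu-1$. Since $\{T\ge\nu\}\subset\{T\ge k\}$,
$$\tilde{\mathbb E}_\nu\big[\sqrt{L_k/L_\nu};T\ge\nu\big]\le\beta_{\nu-k}\,\mathbb P_Q(T\ge k).$$
Summing over $k$ and $\nu$ bounds the expectation in (13) by $2\sum_{m\ge0}\beta_m=2(\bar\tau+1)/(1-\rho)$. ∎

## Appendix D: Proof of Theorem 3

*False alarms.* By Lemma 2(i), each factor $M_j/M_{j-1}$ has conditional mean at most one under every background. If a round never ends, we set its factor and all later ones to zero. Lemma 1 gives $\mathrm{ARL}\ge r$.

*Energy.* Under a background, Markov's inequality shows that batch $i$ passes with conditional probability at most $\bar\rho^{\,i}$. The mean number of rounds in a run is thus at most $\sum_ii\bar\rho^{\,i-1}=(1-\bar\rho)^{-2}$. Given the history at the end of its rest, a run therefore has at most $\eta t_{\rm rest}$ flight slots on average. At most $(T\wedge n)/t_{\rm rest}$ rests are completed before $T\wedge n$. This proves (1).

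*Delay.* Let the change occur at $l$, and put $c=C_{\tau_l}$. Below, $A$ denotes constants independent of $r$, $\nu$ and the history. We continue the recursion for $W$ after the alarm; the patrol does not depend on $W$. In batch $i$,
$$\log M_j\ge\max\{\Sigma_j+\log(1-2^{-i}),\ -i\log2\},\qquad-\sum_{i\ge1}\log(1-2^{-i})<2. \tag{14}$$

Fix a history with $T\ge\nu$. Suppose slot $\nu$ belongs to batch $i$ of its run, counting rest and repositioning as part of batch 1. The earlier batches of this run passed. By (14), at the start of batch $i$ we have $\gamma>W\ge\kappa i(i-1)/2-2$. At its end, $W$ is at least
$$w=\kappa i(i-1)/2-2-i\log2<\gamma .$$
By Lemma 3(i), completing the batch takes at most $Ai$ slots on average. We now consider the time after it, and count any remainder of the current run as a run. Call a run *right* if its target is $l$, and *wrong* otherwise.

In a right run all rounds are matched. By Lemma 3(ii), batch $j$ fails with probability at most $e^{\kappa j/2}\bar\rho^{\,j}=\bar\rho^{\,j/2}$. So each right run lasts forever with probability at least $\prod_{j\ge1}(1-\bar\rho^{\,j/2})>0$. Since targets are cyclic, the total number of runs has mean at most $A$.

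In a wrong run with target $k$, every round has $\mathbb Ee^S\le1$. This follows from Lemma 2(i) if $k'\ne l$, and from Lemma 3(iii) if $k'=l$. Hence batch $j$ passes with probability at most $\bar\rho^{\,j}$. The mean number of rounds is at most $A$ in a full wrong run, and at most $Ai$ in a wrong remainder.

Charge a loss of $2$ at the start of each right run, and a loss of $j\log2$ for each wrong batch of size $j$. By the last two paragraphs and Lemma 3(i), the total loss $\Delta$ has mean at most $Ai$. So does the total time spent outside rounds of right runs.

The rounds of right runs, taken in order, have i.i.d. scores and durations. Their mean score is $c$ times their mean duration. Let $V_n$ be the total score of the first $n$ of them, and let $\Delta_n$ be the loss charged by the start of the $n$-th. By (14), after that round $W\ge w+V_n-\Delta_n$. The alarm therefore occurs no later than the end of round
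$$n^*=\min\{n:V_n>\gamma-w+\Delta_n\}.$$

This boundary is nondecreasing and is constant within each right run. By Lorden's inequality and Lemma 3(ii), each right run begun before the crossing contributes at most $A$ to the conditional mean overshoot. The mean overshoot is thus at most $A$.

Wald's identity, applied at $n^*\wedge n$ with $n\to\infty$, bounds the mean total duration of the first $n^*$ rounds by $(\gamma-w+Ai)/c$. The conditional delay is at most
$$\frac\gamma c+Ai-\frac{\kappa i(i-1)}{2c}.$$
The last two terms are bounded above uniformly in $i$. ∎

## Appendix E: Proof of Theorem 4

*Constraints.* The experiment is selected before the rounds that define $\Xi$. By Lemma 2(i), $e^\Xi$ has conditional mean at most one under every background, and Lemma 1 gives $\mathrm{ARL}\ge r$. Each epoch is followed by a rest with conditional probability at least $1/2$. So there are at most $2\ell$ flight slots on average between rests, and (1) follows as in Appendix D.

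*Approximation.* Let $R_j(f,g)$ be the ratio of mean score to mean duration for $e_j$, when $l$ has law $g$ and all other locations have law $f$. Scores and durations are bounded, so $R_j$ is continuous in total variation. We claim that
$$\sup_jR_j(f,g)\ge C_{\tau_l}(f,g). \tag{15}$$

Take the optimal band test with target $l$ and cut it off after $m$ readings. Its mean score is $\mathbb E\sum_{n\le N\wedge m}D(g_X\|q_{z_{n-1}})$. By monotone convergence, its ratio tends to $C_{\tau_l}$ as $m\to\infty$.

Now fix $m$. Given the label, the score and duration averaged over the departure coins are continuous functions of the triple and of $\zeta(Y_1),\dots,\zeta(Y_m)$. Each term of (2) is bounded above by a constant depending on the band. It is bounded below by $-\zeta^-$ if $X=1$, and by $-\zeta^+$ if $X=0$. Since $\mathbb E_gZ^-\le1$ and $\mathbb E_fZ^+\le1$, dominated convergence lets us replace $Z$ by a bounded truncation at arbitrarily small cost. That truncation is a limit in $(f+g)$-measure of uniformly bounded rational step functions. Bounded convergence, with rational triples approaching the optimal one, proves (15).

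*One epoch.* By (7), Pinsker's inequality and compactness, $\inf_{\mathcal K}C_{\tau_l}>0$. Fix $0<c<c'<c''<\inf_{\mathcal K}C_{\tau_l}$. By (15), the open sets $\{R_j>c''\}$ cover $\mathcal K$, so finitely many of them do. Since $J\to\infty$, we have $\max_{j\le J}R_j>c''$ on $\mathcal K$ for large $r$.

First let the pair stay fixed in $\mathcal K$ throughout an epoch. By Hoeffding's inequality, all $2J$ empirical mean scores and durations are within $n^{-1/4}$ of their expectations, except with probability $4Je^{-n^{0.3}/2}$. On this event, all empirical ratios have error $O(n^{-0.15})$, so the selected experiment has ratio above $c'$ for large $r$.

Given such a selection, $\Xi$ has mean at least $c'n^2$. Hoeffding's inequality shows that a rest follows with probability $e^{-\Omega(n^{1.8})}$. Exploration and repositioning take $O(n^{1.2})$ slots.

Let $\Theta$ be the length of the epoch together with any following rest. Both $\Theta$ and $|\Xi|$ are $O(n^{2.1})$. Therefore, uniformly on $\mathcal K$,
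$$\mathbb E[\Xi-c\Theta]\ge(c'-c)n^2-O(n^{1.2}).$$

Under drift, an epoch can be coupled with one whose pair is frozen at its initial value, with failure probability at most $\ell^2\gamma^{-\alpha}$. This changes the last expectation by $O(n^{6.3}\gamma^{-\alpha})=o(1)$. For large $r$, every epoch that starts after the change thus has $\mathbb E[\Xi-c\Theta\mid\text{past}]\ge0$.

*Delay.* From any history, a new epoch starts within $O(n^{2.1})=o(\gamma)$ slots, with $W\ge0$. The alarm occurs no later than the epoch in which the sum of subsequent scores reaches $\gamma$. Up to and including that epoch, the sum is at most $\gamma+n^{2.1}$. Optional stopping and monotone convergence bound the mean delay by $(\gamma+o(\gamma))/c$.

Letting $c\uparrow\inf_{\mathcal K}C_{\tau_l}$ proves the general bound. A singleton $\mathcal K$, together with Theorem 2, gives the stated limit. ∎

## Appendix F: Proof of Theorem 5

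**(i)** Let $\sigma=\frac1{2D(f\|g)}+\frac1{2D(g\|f)}$. We give the computations for a matched round with $X=1$; the case $X=0$ is symmetric.

For any triple, let $\Gamma=\sum_{n\le N}(a-u_n)^+$ be the total upward clipping. We have $\mathbb E_ge^{-Z}=1$ and $z_N=b$. The departure probabilities, summed over $n\le N$, have mean one. Hence
$$e^{-z_0}-e^{-b}=\mathbb E\sum_{n\le N}(e^{-u_n}-e^{-z_n})\ge e^{-a}\,\mathbb E\Gamma-e^{-b},$$
which gives
$$\mathbb E\Gamma\le e^{a-z_0}. \tag{16}$$

*Lower bound on $C_\tau$.* Take the triple $(-\log\tau,0,\log\tau)$. Since $\log p_1$ is increasing and 1-Lipschitz, telescoping (2) gives $S\ge\log(2p_1(b))-\Gamma$. By (16), $\mathbb ES\ge\log2-2/\tau$.

In distribution, the round ends when the total downward clipping exceeds an independent standard exponential variable. After $n$ readings, that total is at least $\sum_{i\le n}Z(Y_i)-b$. The elementary renewal theorem for random walks gives $\mathbb E[N\mid X=1]\le(1+o(1))b/D(g\|f)$. Averaging over the labels,
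$$\log2/C_\tau\le\tau+(\sigma+o(1))\log\tau .$$
In particular, $\delta=\log2-\tau C_\tau$ is $O(\log\tau/\tau)$.

*Upper bound on $C_\tau$.* Take the triple of Theorem 1, and let $w=(p_0(z_0),p_1(z_0))$. Apply Lemma 2(ii) with the unclipped walk from $z_0$, for which $S'\le-\log p_X(z_0)$. This yields
$$C_\tau(\tau+\mathbb EN)=\mathbb ES\le H(w)\le\log2. \tag{17}$$
Thus $H(w)\ge\log2-\delta$, and $z_0\to0$.

By Appendix B, $k=H-h$ is concave, homogeneous and nonnegative, and $k(w)\le\delta$. Concavity gives $w_1\partial_1k(w)\le k(w)$. Moreover, $\partial_1k(1,e^z)=\log(1+e^{-z})-\psi_1(z)$ is nonincreasing in $z$. Since $\psi_1(b)=0$,
$$\log(1+e^{-b})\le\delta/p_1(z_0),$$
so $b\ge(1-o(1))\log\tau$.

By Wald's identity and (16), $D(g\|f)\,\mathbb E[N\mid X=1]\ge b-z_0-1$. With the symmetric bound, $\mathbb EN\ge(\sigma-o(1))\log\tau$. Now (17) completes the proof of (i).

**(ii)** The right side of (8) vanishes at zero and has derivative $2\sinh\beta\,\log(2p_1(\beta))$. It therefore increases strictly to infinity, so $\beta$ exists and is unique. Put
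$$c=p_0(\beta)p_1(\beta)=\frac1{4\cosh^2(\beta/2)},\qquad\varphi(z)=\int_z^\beta\Big(p_0(u)-\frac c{p_1(u)}\Big)du .$$
Direct calculation shows that, on $[-\beta,\beta]$,
$$\varphi\ge0,\qquad\varphi''+\varphi'=c-p_0^2,\qquad\varphi'(\pm\beta)=\varphi(\beta)=0,\qquad\varphi(0)=c\lambda .$$
Extend $\varphi$ from this interval to a $C^3$ function with bounded derivatives.

Run the recursion for $(-\beta,0,\beta)$ on i.i.d. $g$ readings, so that $Z\sim\mathcal N(I,2I)$. Let $o_n=|u_n-z_n|$. Since $(\log p_1)''+(\log p_1)'=p_0^2$, Taylor's theorem gives, uniformly on the band,
$$D(g\|q_z)+\mathbb E_g\varphi(z+Z)-\varphi(z)=cI+O(I^{3/2}).$$
Because $\varphi'(\pm\beta)=0$, replacing $\varphi(u_n)$ by $\varphi(z_n)$ costs $O(o_n^2)$. As $o_n\le|Z(Y_n)|$,
$$o_n^2\le I^{1/4}o_n+I^{-1/4}|Z(Y_n)|^3 .$$

Let $N'$ be any integrable stopping time. We have $u_n^2-z_n^2\ge2\beta o_n$, and the conditional mean of $u_n^2-z_{n-1}^2$ is $O(I)$. Hence $\mathbb E\sum_{n\le N'}o_n=O(1+I\,\mathbb EN')$. Combining these estimates,
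$$\mathbb E\sum_{n\le N'}\log\frac g{q_{z_{n-1}}}(Y_n)=c(\lambda+I\,\mathbb EN')-\mathbb E\varphi(z_{N'})+O(I^{1/4})(1+I\,\mathbb EN'), \tag{18}$$
uniformly in $N'$. The same formula holds for $X=0$, with $f$ and $\varphi(-z)$.

Average (18) over the label and divide by $I(\tau+\mathbb EN')$. For the band test $(-\beta,0,\beta)$, the terminal term vanishes, so $\liminf C_\tau/I\ge c$. For the optimal band test, Lemma 2(ii) and $\varphi\ge0$ give $\limsup C_\tau/I\le c$. ∎

## Appendix G: Proof of Proposition 1

(i) The background can compute the location from the record, and then draw from $g$ at $l$ and from $f$ elsewhere. This gives $\mathbb P_Q=\mathbb P_1^l$. Hence $\mathrm{ARL}\le\mathbb E_1^lT\le\mathrm{WADD}_l$.

(ii) Divide time into blocks of $\tau_l+1$ slots. Let $Q$ choose $f$ or $g$ by an independent fair coin for each block, and fill the block with i.i.d. values from that law. This background is exogenous. Within one block, the UAV cannot read both at $l$ and elsewhere. So over $k$ whole blocks, the likelihood ratio of the post-change model to $Q$ is at most $2^k$.

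We finish with the window argument of Lai [23]. Put $m=k(\tau_l+1)<r$. There is a $\nu\in\{1,m+1,2m+1,\dots\}$ with $\mathbb P_Q(T\ge\nu)>0$ and
$$\mathbb P_Q(T<\nu+m\mid T\ge\nu)\le m/r,$$
since otherwise $\mathbb E_QT<r$. Histories under $Q$ are absolutely continuous with respect to histories under $f$. A change of measure therefore gives
$$\mathrm{WADD}_l\ge m\,(1-2^km/r).$$
Take $k=\lfloor\log_2r-2\log_2\log r\rfloor$. ∎

## References

[1] S. Abbas, A. Kumar and A. Chattopadhyay, "Quickest change detection for UAV-based sensing," arXiv:2504.07493, 2025.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[5] Q. Xu, Y. Mei and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

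[6] A. Chaudhuri, G. Fellouris and A. Tajer, "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297, 2024.

[7] T. S. Lau and W. P. Tay, "Asymptotically optimal sampling policy for quickest change detection with observation-switching cost," arXiv:1912.11693, 2019.

[8] V. Srivastava, F. Pasqualetti and F. Bullo, "Stochastic surveillance strategies for spatial quickest detection," arXiv:1210.3438, 2012.

[9] J. Kartzman, C. Hawkins and M. Hale, "Approximately optimal multi-stream quickest change detection," arXiv:2601.22561, 2026.

[10] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[11] Y. Mei, "Sequential change-point detection when unknown parameters are present in the pre-change distribution," *Ann. Statist.*, vol. 34, 2006.

[12] Y. Hou, Y. Oleyaeimotlagh, R. Mishra, H. Bidkhori and T. Banerjee, "Robust quickest change detection in non-stationary processes," arXiv:2310.09673, 2023.

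[13] R. H. Dicke, "The measurement of thermal radiation at microwave frequencies," *Rev. Sci. Instrum.*, vol. 17, 1946.

[14] I. Bojinov, D. Simchi-Levi and J. Zhao, "Design and analysis of switchback experiments," *Management Science*, vol. 69, 2023.

[15] J. Liu and L. Zhong, "Randomization tests in switchback experiments," arXiv:2602.23257, 2026.

[16] N. K. Vaidhiyan and R. Sundaresan, "Learning to detect an oddball target," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[17] P. Grünwald, A. Henzi and T. Lardy, "Anytime-valid tests of conditional independence under model-X," arXiv:2209.12637, 2022.

[18] H. H. Permuter, Y.-H. Kim and T. Weissman, "Interpretations of directed information in portfolio theory, data compression, and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] J. Shin, A. Ramdas and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," arXiv:2203.03532, 2022.

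[20] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[21] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729, 2012.

[22] M. H. A. Davis and A. R. Norman, "Portfolio selection with transaction costs," *Math. Oper. Res.*, vol. 15, 1990.

[23] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.
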